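\documentclass[twoside,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\fro}[1]{\lVert #1\rVert_F^2}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\copt}{\mathit{copt}}
\newcommand{\optsym}{\mathit{opt}_{\mathrm{sym}}}
\newcommand{\coptsym}{\mathit{copt}_{\mathrm{sym}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The price of a single order in Boolean matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered Boolean matrix factorization, introduced by Tatti and Miettinen,
describes a binary matrix by tiles that become contiguous once the rows and the
columns are permuted. To draw the tiles of an adjacency matrix as ribbons, the
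rows and the columns must share one order. We study what this requirement costs
in the worst case.

Let $n$ be large, and let $\delta$ and $\gamma$ lie between
$100\ln\ln n/\ln n$ and $1$. We construct an $n$-vertex graph whose adjacency
matrix is a union of at most $n^{1+\delta}$ tiles, but which needs
$\Omega(\delta^2n^2)$ ribbons. With at most $n^{2-\gamma}$ ribbons its relative
error is $\Omega((\delta+\gamma)^2)$, even in a circular layout. We give a
randomized conversion from two orders to one, which shows that both bounds are
tight up to constant factors. For symmetric matrices that are unions of $k$
tiles, reaching a fixed relative error $\varepsilon\in(0,1)$ takes
$k^{2-\Theta(\sqrt{\varepsilon})}$ ribbons in the worst case, as $k$ grows. For
simple graphs and as many ribbons as tiles, the worst relative error lies
between $1/4$ and $1/2$.
\end{abstract}

\section{Introduction}

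A dense graph is easier to read when its edges are bundled. If the vertices are
placed on a line or on a circle, a natural bundle is a \emph{ribbon}, which
stands for all the edges between two contiguous runs of vertices. A good
drawing uses few ribbons and misrepresents few pairs of vertices.

Tatti and Miettinen~\cite{tatti} cast this task as a matrix factorization. In
their basic problem, a binary matrix is approximated by $k$ tiles that are
contiguous under some order of the rows and some order of the columns. A
drawing has only one order, so they also define a symmetric problem, in which
the two orders coincide. In their experiments the symmetric algorithms have
somewhat larger errors, which they attribute to the symmetric decompositions
being harder to find.

In this paper we ask how much of this gap an ideal algorithm could close. If a
graph has a good factorization with two orders, must it have a comparable one
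with a single order? One may expect so, since the matrix is symmetric and any
order that works for the rows also works for the columns, with the roles
exchanged.

We show that the answer is no. There are graphs that $k$ tiles describe without
error, while any $k$ ribbons have a relative error of almost $1/4$ or more.
Extra ribbons help only slowly. To guarantee relative error $\varepsilon$ one
needs $k^{2-2\sqrt\varepsilon-o(1)}$ of them, and to guarantee an exact drawing
one needs $k^{2-o(1)}$. For comparison, $O(k^2)$ ribbons are always enough, as
the matrix has only $O(k)$ distinct rows. These lower bounds concern the
optimal solutions, so they apply to every algorithm and need no complexity
assumption.

We also show that our examples are essentially the worst ones. Our main result
is that going from $n^{1+\delta}$ tiles to $n^{2-\gamma}$ ribbons increases the
relative error by $\Theta((\delta+\gamma)^2)$ in the worst case, and that the
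worst exact drawing has $\Theta(\delta^2n^2)$ ribbons. This holds for large $n$
and for all $\delta$ and $\gamma$ between $100\ln\ln n/\ln n$ and $1$. The
square has the same source in both directions. Each vertex has to choose a
compromise between the two orders, and trouble arises when both endpoints of an
edge make the choice that is wrong for that edge.

Section~\ref{sec:prel} gives the definitions and states the results.
Section~\ref{sec:lower} constructs the graphs, and Section~\ref{sec:upper}
describes the conversion. We discuss earlier work in Section~\ref{sec:related}
and open questions in Section~\ref{sec:concl}. The proofs are collected in
Appendix~\ref{sec:proofs}.

\section{Notation, problem definitions, and results}
\label{sec:prel}

\subsection{Notation}

We write $[q]=\{1,\dots,q\}$. Our matrices are binary and square, with rows and
columns indexed by a set $V$ of vertices. We identify a matrix with the set of
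its 1-cells. Thus $\fro{A}$ is the number of 1s in $A$, and $\fro{A-B}$ is the
number of cells in which $A$ and $B$ differ. The \emph{relative error} of $A$
as an approximation of $D$ is $\fro{D-A}/\fro{D}$. A \emph{graph} is a
symmetric matrix with zero diagonal.

Given a linear order on $V$, an \emph{interval} is a set of consecutive
vertices, and an \emph{arc} is an interval or the complement of one. Given a
row order and a column order, a \emph{tile} is a set $I\times J$, where $I$ is
an interval of the former and $J$ is an interval of the latter. Given a single
order, the \emph{ribbon} between two intervals $I$ and $J$ is
$(I\times J)\cup(J\times I)$. The two intervals may overlap. Using arcs in
place of intervals gives \emph{cyclic} tiles and \emph{cyclic} ribbons.

\subsection{Problem definitions}

The four problems of~\cite{tatti} can be phrased as follows.

\begin{problem}[\textsc{obmf} and \textsc{cobmf}]
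Given $D$ and $k$, choose a row order, a column order, and a union $Z$ of at
most $k$ tiles so as to minimize $\fro{D-Z}$. We denote the minimum by
$\opt(D,k)$, and by $\copt(D,k)$ if cyclic tiles are allowed.
\end{problem}

\begin{problem}[\textsc{obmf}$_{\mathrm{sym}}$ and \textsc{cobmf}$_{\mathrm{sym}}$]
Given a symmetric $D$ and $r$, choose one order and a union $S$ of at most $r$
ribbons so as to minimize $\fro{D-S}$. We denote the minimum by $\optsym(D,r)$,
and by $\coptsym(D,r)$ if cyclic ribbons are allowed.
\end{problem}

In terms of Boolean products, $Z=X^T\circ Y$, where each of $X$ and $Y$ has the
consecutive ones property. Similarly, $S=(X^T\circ Y)\vee(Y^T\circ X)$, where
the stacked matrix $[X;Y]$ has this property.

A ribbon consists of two tiles, so $\opt(D,2r)\le\optsym(D,r)$. We are
interested in the opposite direction.

\subsection{Main results}

Let $\delta_0(n)=100\ln\ln n/\ln n$, so that $n^{\delta_0(n)}=(\ln n)^{100}$.
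Below, $n_0$ is a sufficiently large absolute constant and $c=10^{-6}$. We
start with the lower bound.

\begin{theorem}
\label{thm:lower}
For every $n\ge n_0$ and $\delta\in[\delta_0(n),1]$ there is a graph $D$ on $n$
vertices with $\opt(D,n^{1+\delta})=0$ such that
\begin{enumerate}
\item[(i)] $\coptsym(D,c\delta^2n^2)\ge c\delta^2n^2$, and
\item[(ii)] $\coptsym(D,n^{2-\gamma})\ge c(\delta+\gamma)^2n^2$ for every
$\gamma\in[\delta_0(n),1]$.
\end{enumerate}
\end{theorem}

Since $\fro{D}\le n^2$, the next result matches both parts up to constant
factors. It also covers matrices that have no exact factorization.

\begin{theorem}
\label{thm:upper}
Let $n\ge n_0$ and $\delta,\gamma\in[\delta_0(n),1]$. Every symmetric
$n\times n$ matrix $D$ satisfies
\[
\optsym(D,n^{2-\gamma})\le\copt(D,n^{1+\delta})+100(\delta+\gamma)^2\fro{D}.
\]
Moreover, if $\copt(D,n^{1+\delta})=0$, then $\optsym(D,401\delta^2n^2)=0$.
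\end{theorem}

The price can also be expressed without reference to $n$. Let
$\rho(k,\varepsilon)$ be the least $r$ such that every symmetric matrix $D$, of
any size, with $\opt(D,k)=0$ satisfies $\optsym(D,r)\le\varepsilon\fro{D}$.

\begin{theorem}
\label{thm:rank}
For every fixed $\varepsilon\in(0,1)$, as $k\to\infty$,
\[
k^{2-2\sqrt\varepsilon-o(1)}\le\rho(k,\varepsilon)\le
k^{2-\sqrt\varepsilon/4+o(1)}.
\]
Furthermore, with $\kappa=\ln k/\ln\ln k$, we have
$\rho(k,0)=\Omega(k^2/\kappa^5)$ and $\rho(k,0)=O(k^2/\kappa^2)$. The lower
bounds hold even for graphs and cyclic ribbons.
\end{theorem}

Finally, we consider the setting of the experiments in~\cite{tatti}, where the
two problems are given the same rank.

\begin{theorem}
\label{thm:same}
For every $\varepsilon>0$ there are $\alpha>0$ and infinitely many $k$ for
which some nonempty graph $D$ satisfies
\[
\opt(D,k)=0\quad\text{and}\quad
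\coptsym(D,k^{1+\alpha})\ge(1/4-\varepsilon)\fro{D}.
\]
On the other hand, $\optsym(D,k)\le\frac12\opt(D,k)+\frac12\fro{D}$ for every
graph $D$ and every $k$.
\end{theorem}

\section{Graphs that need two orders}
\label{sec:lower}

\subsection{The construction}

Let $H$ be a symmetric $q\times q$ matrix, where $q\ge2$, and let $d\ge2$. We
define a graph $D(H,d)$ on the $N=q^d$ words of $V=[q]^d$. Two distinct words
$x$ and $y$ are adjacent if $H(x_i,y_i)=1$ for at least one coordinate $i$.

Sort the rows with the first coordinate as the most significant one, and sort
the columns with the last coordinate as the most significant one. Then the
coordinates that change often along the rows change rarely along the columns,
and this gives a small factorization.

\begin{lemma}
\label{lem:tiles}
If $H$ has zero diagonal, then $D(H,d)$ is a union of at most $dqN$ tiles. If
$H$ is the identity matrix, then $D(H,d)$ is a union of at most $4dN$ tiles.
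\end{lemma}

\subsection{Counting corners}

Let $x\mapsto x'$ be a permutation of $V$. We call a cell $(x,y)$ a
\emph{corner} of a matrix $A$ if
\[
A_{xy}=1\quad\text{and}\quad A_{x'y}=A_{xy'}=0.
\]
When the permutation is a short shift along the order of a drawing, each corner
of $D$ has to be paid for by a ribbon or by an error.

\begin{lemma}
\label{lem:corner}
Let $S$ be a union of $r$ cyclic ribbons, and let $x'$ be the vertex $\ell$
places after $x$ in the underlying order, read cyclically. Then any matrix $D$
has at most $2r\ell^2+3\fro{D-S}$ corners.
\end{lemma}

The key step is to choose $H$ so that \emph{every} permutation without fixed
points creates many corners. We take a random $H$ with density about $1/d$.
Informally, each $x$ differs from $x'$ in some coordinate. For at least a $1/d$
fraction of the pairs $(x,y)$ this coordinate is the same for $x$ and for $y$,
and such a pair is a corner with probability of order $1/d$.

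\begin{lemma}
\label{lem:many}
Let $d\ge2$ and $q\ge(560d^4)^6$. There is a graph $H$ on $[q]$ with the
following property. Let $x\mapsto x'$ be any permutation of $[q]^d$ without
fixed points, and let $\Delta\ge1$ be the average Hamming distance between $x$
and $x'$. Then $D(H,d)$ has at least $\Delta^2N^2/(40d^2)$ corners.
\end{lemma}

To obtain Theorem~\ref{thm:lower} we set $d\approx2/\delta$. Part~(i) uses the
shift $\ell=1$. In part~(ii) there are fewer ribbons, so we can afford a longer
shift, and a suitable longer shift has $\Delta=\Omega(\gamma d)$.

\subsection{An explicit example}

Let $D_{q,d}$ be the graph $D(H,d)$ in which $H$ is the identity matrix. In
other words, two distinct words are adjacent if they agree somewhere. This
graph is sparse when $q$ is large, but it gives better constants for the
relative error.

\begin{lemma}
\label{lem:agree}
Fix integers $1\le t<d$. As $q\to\infty$,
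\[
\coptsym\bigl(D_{q,d},\,q^{2(d-t-1)}\bigr)\ge
\bigl((t/d)^2-o(1)\bigr)\fro{D_{q,d}}.
\]
\end{lemma}

For exact drawings a small alphabet is enough.

\begin{lemma}
\label{lem:exact}
Let $d\ge2$ and $q\ge4d^2$. If $D_{q,d}$ is a union of $r$ cyclic ribbons, then
$r\ge N^2/(4dq)$.
\end{lemma}

\section{Merging two orders}
\label{sec:upper}

\subsection{Blocks and boxes}

Let $D$ be a symmetric $n\times n$ matrix. Let $Z$ be a union of at most
$k\ge1$ cyclic tiles, with row order $\pi$ and column order $\sigma$. The
conversion has two positive integer parameters, $d$ and $L$. We set
$M=\lceil k/n\rceil L^2$ and assume that $M^d\le n$.

For each \emph{level} $t\in[d]$, let
\[
h_t=LM^{t-1}\quad\text{and}\quad w_t=\lceil n/M^{d-1}\rceil M^{d-t}.
\]
Cut $\pi$ into consecutive \emph{row blocks} of length $h_t$, and cut $\sigma$
into consecutive \emph{column blocks} of length $w_t$. In both cases the last
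block may be shorter. Let $P_t(x)$ and $Q_t(x)$ be the row block and the column
block that contain $x$. Then
\begin{equation}
\label{eq:nested}
P_1(x)\subseteq\dots\subseteq P_d(x)\quad\text{and}\quad
Q_1(x)\supseteq\dots\supseteq Q_d(x).
\end{equation}
We call $P_t(x)\cap Q_t(x)$ a \emph{box} of level $t$. Each level is one
compromise between the two orders: the vertices of a box are close in $\pi$
when $t$ is small, and close in $\sigma$ when $t$ is large.

For each $(x,y)\in Z$, fix one tile $I\times J$ of $Z$ that contains it. We say
that the cell is \emph{$t$-hard} if $P_t(x)\not\subseteq I$ and
$Q_t(y)\not\subseteq J$. It is \emph{exceptional} if it is $t$-hard for more
than one $t$.

\subsection{Algorithm}

Algorithm~\ref{alg:merge} lets every vertex choose its level at random. Since
$D$ is symmetric, a pair of vertices may be read from $Z$ in either direction.
We use the vertex with the smaller level as the row, which is the favourable
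direction by~\eqref{eq:nested}.

\begin{algorithm}[ht]
\caption{Converting tiles into ribbons.}
\label{alg:merge}
choose levels $\lambda(x)\in[d]$, for $x\in V$, uniformly and independently\;
for each $t$ and each box of level $t$, split the vertices of the box that have
$\lambda(x)=t$ into \emph{groups} of size $L$, and at most one smaller group\;
order $V$ by increasing level, keeping each group contiguous\;
with probability $1/2$, reverse the order within every level; call the
resulting order $\prec$\;
add the ribbon between $\{x\}$ and $\{y\}$ for each $(x,y)\in D$ with $x$ and
$y$ in the same group\label{ln:inside}\;
add the ribbon between $G$ and $\{v\}$ for each group $G$ and vertex
$v\notin G$ such that either $G\prec v$ and $G\times\{v\}\subseteq Z$, or
$v\prec G$ and $\{v\}\times G\subseteq Z$\label{ln:stripe}\;
add the ribbon between $\{x\}$ and $\{y\}$ for each exceptional $(x,y)$ with
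$x\prec y$ in different groups\label{ln:exc}\;
\Return the union $S$ of the ribbons\;
\end{algorithm}

\begin{lemma}
\label{lem:merge}
Algorithm~\ref{alg:merge} always uses at most $12dn^2/L$ ribbons. For all
$x,y\in V$,
\[
\Pr[S_{xy}\ne D_{xy}]\le
\frac{|D_{xy}-Z_{xy}|+|D_{yx}-Z_{yx}|}{2}+\frac{D_{xy}}{d^2}.
\]
If $Z=D$, then always $S\subseteq D$.
\end{lemma}

The algorithm runs in polynomial time. It can therefore be applied to the
output of any method for \textsc{obmf} or \textsc{cobmf}, and it increases the
relative error by at most $1/d^2$ in expectation.

\section{Related Work}
\label{sec:related}

\emph{Ordered Boolean matrix factorization} and its cyclic and symmetric
variants are due to Tatti and Miettinen~\cite{tatti}, whose paper is the
closest to ours. They prove hardness results, design greedy algorithms based on
pq-trees, and compare the variants experimentally. Contiguous tiles under a
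given order were studied earlier by Gionis et al.~\cite{gionis}, and the wider
area is surveyed in~\cite{survey}. We know of no earlier separation between the
optima for one order and for two orders.

\emph{Single-order descriptions of graphs} include power
graphs~\cite{dwyer}, as well as the interval biclique partitions and unsigned
tree models that arise in the study of twin-width~\cite{tww3,signed}. A
description of any of these kinds with $r$ bicliques gives $r$ ribbons, so our
lower bounds apply to them too. Ordered adjacency matrices have also been used
recently to summarize graphs by noisy patterns~\cite{wulms}. In some classical
settings a single order costs nothing. If the closed neighbourhood matrix of a
graph has the consecutive ones property, then one order works for both its rows
and its columns~\cite{roberts}. Likewise, this matrix can always be made doubly
lexical with one order~\cite{lubiw}.

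\emph{The tools} that we borrow are the following. The graph $D(H,d)$ is the
usual disjunctive power of $H$. The pair of orders in Lemma~\ref{lem:tiles} is
the digit-reversal device with which P\u{a}tra\c{s}cu~\cite{patrascu} turns the
edges of a butterfly network into rectangles. Counting corners is a standard
way to bound rectangle covers under fixed orders. The proof of
Lemma~\ref{lem:many} uses the Cauchy--Schwarz argument from the theory of
quasi-random graphs~\cite{cgw}, and the upper bound in Theorem~\ref{thm:same}
is the familiar random cut.

\section{Conclusions}
\label{sec:concl}

Requiring the rows and the columns to share an order can nearly square the rank
of an ordered factorization. Hence no algorithm for the symmetric problems can
be guaranteed to come close to the optimum for two orders, unless it is given
many more factors. For $n^{1+\delta}$ tiles and $n^{2-\gamma}$ ribbons, with
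$\delta,\gamma\in[\delta_0(n),1]$, we determined the worst loss up to a
constant factor. These are asymptotic worst-case results, and they do not say
how large the gap is on a particular data set.

Three quantitative questions remain open. The coefficient of
$\sqrt\varepsilon$ in Theorem~\ref{thm:rank} is between $1/4$ and $2$. The
power of $\kappa$ in the same theorem is between $2$ and $5$. The worst
relative error at equal rank is between $1/4$ and $1/2$.

\appendix
\section{Proofs}
\label{sec:proofs}

We prove the lemmas first and then derive the theorems. We say that an arc
\emph{cuts} a set if it contains some, but not all, of its elements. If an
order is partitioned into intervals, then an arc cuts at most two of them.

\begin{proof}[Proof of Lemma~\ref{lem:tiles}]
Use the two orders described before the lemma. Choose a coordinate $i$, a
1-cell $(a,b)$ of $H$, and words $u\in[q]^{i-1}$ and $v\in[q]^{d-i}$. The rows
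that begin with $(u,a)$ form an interval, and so do the columns that end with
$(b,v)$. The resulting $d\fro{H}q^{d-1}$ tiles cover exactly the cells $(x,y)$
with $H(x_i,y_i)=1$ for some $i$.

If $H$ has zero diagonal, then this union is $D(H,d)$, and the number of tiles
is at most $dqN$. If $H$ is the identity, then there are $dN$ tiles. Each
contains exactly one diagonal cell, namely that of the word $(u,a,v)$. A tile
with one cell removed is a union of at most four tiles.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corner}]
The matrix $S$ is a union of $2r$ cyclic tiles. If a corner $(x,y)$ of $S$ lies
in the tile $I\times J$, then $x'\notin I$ and $y'\notin J$. Hence $x$ is among
the last $\ell$ vertices of the arc $I$, and $y$ is among the last $\ell$
vertices of $J$. So $S$ has at most $2r\ell^2$ corners.

A corner $(x,y)$ of $D$ is also a corner of $S$, unless the matrices differ in
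one of the cells $(x,y)$, $(x',y)$, $(x,y')$. Each cell plays each of these
three roles for exactly one pair $(x,y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Let $p=1/(10d)$, $\eta=q^{-1/3}$, and $\theta=2q^{-1/6}$. The assumption on $q$
gives $\theta\le1/(280d^4)$. For a graph $H$ on $[q]$, write
$f_a(b)=H(a,b)-p$. We choose $H$ such that
\begin{equation}
\label{eq:quasi}
|\E_b f_a(b)|\le\eta\quad\text{and}\quad
|\E_b f_a(b)f_{\tilde a}(b)|\le\eta
\qquad\text{for all }a\ne\tilde a,
\end{equation}
where $b$ is uniform on $[q]$.

To see that such a graph exists, include each edge independently with
probability $p$. There are at most $q^2$ averages in~\eqref{eq:quasi}, and
their terms lie in $[-1,1]$. In each average, all but at most two terms are
independent and have mean zero. By Hoeffding's inequality, \eqref{eq:quasi}
fails with probability at most $2q^2\exp(-(q^{2/3}-2)^2/(2q))$, which is less
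than $1$ for our values of $q$.

From now on $H$ is fixed, and $x$ and $y$ are independent and uniform on
$V=[q]^d$.

\emph{A mixing estimate.} Let $A\subseteq V$, and let $i\ne j$ be coordinates.
Let $a\colon V\to[q]$ be a map such that $a(x)$ is uniform on $[q]$, and let
$\varphi_x\colon[q]\to[0,1]$ be arbitrary functions. Put
$g_x(y)=f_{a(x)}(y_i)\varphi_x(y_j)$. We claim that
\begin{equation}
\label{eq:mix}
\bigl|\E_{x,y}\,1_A(x)1_A(y)g_x(y)\bigr|\le\theta.
\end{equation}
By the Cauchy--Schwarz inequality, the square of the left side is at most
\[
\E_y\bigl(\E_x1_A(x)g_x(y)\bigr)^2\le
\E_{x,\tilde x}\bigl|\E_y\,g_x(y)g_{\tilde x}(y)\bigr|,
\]
where $\tilde x$ is an independent copy of $x$. The variables $y_i$ and $y_j$
are independent, so by~\eqref{eq:quasi} the absolute value on the right is at
most $\eta$ whenever $a(x)\ne a(\tilde x)$. The event $a(x)=a(\tilde x)$ has
probability $1/q$. Since $\eta+1/q\le\theta^2$, the claim follows.

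\emph{Candidate corners.} Let $A_i=\{x: x_i'\ne x_i\}$ and $\mu_i=|A_i|/N$, so
that $\sum_i\mu_i=\Delta$. Let $\mathcal{E}_i$ be the event that $x,y\in A_i$
and $H(x_i,y_i)=1$. Taking $\varphi_x\equiv1$ in~\eqref{eq:mix} gives
\[
\Pr[\mathcal{E}_i]\ge p\mu_i^2-\theta.
\]
We call the following $3d-1$ events the \emph{spoilers} of $\mathcal{E}_i$:
\[
H(x_j,y_j)=1\ \ (j\ne i),\qquad
H(x'_j,y_j)=1\ \ (j\in[d]),\qquad
H(x_j,y'_j)=1\ \ (j\in[d]).
\]
If $\mathcal{E}_i$ occurs and none of its spoilers does, then $(x,y)$ is a
corner of $D(H,d)$. Because of the spoilers of the first kind, this happens for
at most one $i$.

\emph{Spoilers with $j\ne i$.} Let $z$ stand for $x$ or for $x'$. In both cases
$z_j$ is uniform on $[q]$, since $x\mapsto x'$ is a permutation. We have
\[
H(x_i,y_i)H(z_j,y_j)=f_{x_i}(y_i)H(z_j,y_j)+pf_{z_j}(y_j)+p^2.
\]
Apply~\eqref{eq:mix} with $A=A_i$ to the first term, and to the second term
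with $i$ and $j$ exchanged. It follows that $\mathcal{E}_i$ and the spoiler
$H(z_j,y_j)=1$ occur together with probability at most $p^2\mu_i^2+2\theta$.
Since $H$ is symmetric, exchanging $x$ and $y$ gives the same bound for the
spoiler $H(x_j,y'_j)=1$.

\emph{Spoilers with $j=i$.} Fix $x\in A_i$. Then $x_i\ne x_i'$,
and~\eqref{eq:quasi} gives
\[
\E_y\,H(x_i,y_i)H(x_i',y_i)\le p^2+(2p+1)\eta\le p^2+2\theta.
\]
So $\mathcal{E}_i$ and the spoiler $H(x'_i,y_i)=1$ occur together with
probability at most $p^2\mu_i+2\theta$. By symmetry, the same holds for
$H(x_i,y'_i)=1$.

\emph{Summing up.} The probability that $(x,y)$ is a corner is at least
\[
\sum_{i=1}^d\bigl(p\mu_i^2-3dp^2\mu_i^2-2p^2\mu_i\bigr)-7d^2\theta.
\]
Since $\Delta\ge1$, we have $\sum_i\mu_i=\Delta\le\Delta^2\le d\sum_i\mu_i^2$.
The probability is therefore at least
\[
(p-5dp^2)\sum_i\mu_i^2-7d^2\theta\ \ge\
\frac{\Delta^2}{20d^2}-\frac{1}{40d^2}\ \ge\ \frac{\Delta^2}{40d^2}.
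\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
Write $D=D_{q,d}$, and note that $\fro{D}\le dN^2/q$. Implicit constants in
this proof may depend on $d$. Let $S$ be a union of $r\le q^{2(d-t-1)}$ cyclic
ribbons, and hence of $2r$ cyclic tiles. Partition its order into intervals of
exactly $q^t$ vertices, which we call \emph{segments}. Let $B(x)$ be the
segment containing $x$. A \emph{stripe} is a set $\{v\}\times B$ or
$B\times\{v\}$, where $B$ is a segment. Every cell lies in exactly two stripes.

A cell $(x,y)$ is \emph{clean} if there is no tile $I\times J$ of $S$ such that
$I$ cuts $B(x)$ and $J$ cuts $B(y)$. At most $8rq^{2t}\le8N^2/q^2$ cells are
not clean. If a clean cell belongs to $S$, then one of its two stripes is
contained in $S$.

A value $a\in[q]$ is \emph{heavy} for a segment $B$ and a coordinate $i$ if at
least $|B|/(3d)$ words of $B$ have $a$ in coordinate $i$. There are at most
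$3d$ heavy values for each pair $(B,i)$. Coordinate $i$ of a word $x$ is
\emph{light} if $x_i$ is not heavy for $(B(x),i)$.

A segment contains at most $2^d(3d)^dq^{t-1}=o(q^t)$ words with fewer than $t$
light coordinates. Indeed, such a word is determined by its set of light
coordinates, by the values there, and by a heavy value in each remaining
coordinate. Let $N_{i,a}$ be the number of words whose $i$th coordinate is
light and equals $a$. Then $\sum_{i,a}N_{i,a}\ge(1-o(1))tN$, and by the
Cauchy--Schwarz inequality
\begin{equation}
\label{eq:triples}
\sum_{i,a}N_{i,a}^2\ge(1-o(1))\frac{t^2N^2}{dq}.
\end{equation}
The left side counts the triples $(x,y,i)$ such that $x_i=y_i$ and coordinate
$i$ is light in both words.

Call a cell $(x,y)$ \emph{fragile} if it satisfies three conditions:
\begin{itemize}
\item it is clean;
\item $x$ and $y$ agree in exactly one coordinate;
\item for every $j$, the value $x_j$ is not heavy for $(B(y),j)$, and $y_j$ is
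not heavy for $(B(x),j)$.
\end{itemize}
As $d\ge2$, every fragile cell belongs to $D$.

A triple $(x,y,i)$ counted in~\eqref{eq:triples} satisfies the last condition
for $j=i$. So if its cell is clean but not fragile, then for some $j\ne i$
either $x_j=y_j$, or $x_j$ is heavy for $(B(y),j)$, or $y_j$ is heavy for
$(B(x),j)$. Given $y$, $i$, and $j$, the first two cases leave at most
$(3d+1)N/q^2$ choices for $x$. The third case is symmetric to the second. Thus
all but $O(N^2/q^2)$ of the triples give fragile cells, and these cells are
distinct. The number $F$ of fragile cells therefore satisfies
\[
F\ge(1-o(1))\frac{t^2N^2}{dq}\ge\bigl((t/d)^2-o(1)\bigr)\fro{D}.
\]

It remains to show that $\fro{D-S}\ge F$. Let $F_1$ be the number of fragile
cells in $S$. The other $F-F_1$ fragile cells lie in $D\setminus S$. Consider
the stripes that are contained in $S$ and contain a fragile cell. They cover
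all the $F_1$ fragile cells in $S$.

If $\{v\}\times B$ or $B\times\{v\}$ is such a stripe, then no $v_j$ is heavy
for $(B,j)$. Hence $v$ is adjacent to at most $d\cdot|B|/(3d)=|B|/3$ words of
$B$, and the stripe contains at least twice as many 0s of $D$ as fragile cells.
Sum over these stripes, and recall that each cell lies in at most two of them.
This gives $|S\setminus D|\ge F_1$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $x'$ be the cyclic successor of $x$. For each $x$, choose a coordinate $i$
with $x_i'\ne x_i$, and give $x$ the type $(i,x_i)$. There are $dq$ types, so
at least $N^2/(dq)$ ordered pairs $(x,y)$ consist of words of the same type.

If $x$ and $y$ both have type $(i,a)$, then $x_i=y_i$, $x_i'\ne y_i$, and
$x_i\ne y_i'$. So $(x,y)$ is a corner unless $x=y$, or $x_j'=y_j$ or $x_j=y_j'$
for some $j\ne i$. Given $x$ and $j$, only $N/q^2$ words $y$ satisfy both
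$y_i=a$ and $y_j=x_j'$. The same holds with $x$ and $y$ exchanged. Using
$N\ge q^2$ and $q\ge4d^2$, the number of corners is at least
\[
\frac{N^2}{dq}-N-\frac{2(d-1)N^2}{q^2}\ge
\frac{N^2}{dq}-\frac{2dN^2}{q^2}\ge\frac{N^2}{2dq}.
\]
By Lemma~\ref{lem:corner} with $\ell=1$, this number is at most $2r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
\emph{The number of groups.} Since $h_t\le M^d\le n$, there are at most
$2n/h_t$ row blocks of level $t$. Since $w_t\ge n/M^{t-1}$, there are at most
$M^{t-1}$ column blocks. Each level therefore has at most $2n/L$ boxes, and the
number of groups is at most $n/L+2dn/L\le3dn/L$.

\emph{The number of exceptional cells.} Suppose that $(x,y)$, with its tile
$I\times J$, is both $t$-hard and $t'$-hard, where $t<t'$. Then $I$ cuts
$P_t(x)$, and by~\eqref{eq:nested} $J$ cuts $Q_{t+1}(y)$. For a given tile and
a given $t<d$, this leaves at most $4h_tw_{t+1}$ cells. We have
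\[
h_tw_{t+1}=L\lceil n/M^{d-1}\rceil M^{d-2}\le2Ln/M.
\]
As $M\ge kL^2/n$, there are at most $8dkLn/M\le8dn^2/L$ exceptional cells.

\emph{The number of ribbons.} Lines~\ref{ln:inside}, \ref{ln:stripe},
and~\ref{ln:exc} add at most $nL$, $3dn^2/L$, and $8dn^2/L$ ribbons,
respectively. Since $L^2\le M\le n$, the total is at most $12dn^2/L$.

\emph{The error.} If $x$ and $y$ are in the same group, then only
line~\ref{ln:inside} affects the cell $(x,y)$, and $S_{xy}=D_{xy}$. This
includes the case $x=y$.

Now let $x\prec y$ be in different groups. Lines~\ref{ln:stripe}
and~\ref{ln:exc} join $x$ and $y$ only if $(x,y)\in Z$, so
$S_{xy}=S_{yx}\le Z_{xy}$. In particular, $Z=D$ implies $S\subseteq D$.

Suppose that $Z_{xy}=1$ but $S_{xy}=0$, and let $I\times J$ be the tile fixed
for $(x,y)$. The group $G$ of $x$ is contained in $P_{\lambda(x)}(x)$. If this
block were contained in $I$, then $G\times\{y\}\subseteq Z$, and
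line~\ref{ln:stripe} would join $x$ and $y$. Hence
$P_{\lambda(x)}(x)\not\subseteq I$. In the same way,
$Q_{\lambda(y)}(y)\not\subseteq J$.

We have $\lambda(x)\le\lambda(y)$, so by~\eqref{eq:nested} the cell is $t$-hard
for every $t$ with $\lambda(x)\le t\le\lambda(y)$. Because of
line~\ref{ln:exc}, the cell is not exceptional. It is therefore hard for
exactly one level, which does not depend on the random choices, and both
$\lambda(x)$ and $\lambda(y)$ equal that level.

Fix $x\ne y$. The event $x\prec y$ has probability $1/2$, and this remains true
given that both levels equal a prescribed value. If $Z_{xy}=D_{xy}$, then by
the above an error with $x\prec y$ requires $D_{xy}=1$ and requires both levels
to take one prescribed value. Consequently,
\[
\Pr[x\prec y\text{ and }S_{xy}\ne D_{xy}]\le
\frac{|D_{xy}-Z_{xy}|}{2}+\frac{D_{xy}}{2d^2}.
\]
Both $S$ and $D$ are symmetric, so adding the same bound with $x$ and $y$
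exchanged completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=\lceil2/\delta\rceil$, $q=\lfloor n^{1/d}\rfloor$, and $N=q^d$. For
large $n$ we have $2\le d\le3/\delta\le\ln n$ and
$n^{1/d}\ge n^{\delta/3}\ge(\ln n)^{33}$. Hence $q\ge(560d^4)^6$ and
$N\ge n(1-dn^{-1/d})\ge n/2$.

Take $H$ from Lemma~\ref{lem:many}, and let $D$ be $D(H,d)$ together with $n-N$
isolated vertices. By Lemma~\ref{lem:tiles}, $D$ is a union of at most
$dqN\le q^2n\le n^{1+\delta}$ tiles.

Consider a union of $r$ cyclic ribbons that differs from $D$ in $e$ cells.
Deleting the added vertices turns arcs into arcs and does not increase the
error, so we may work on $[q]^d$.

(i) Lemmas~\ref{lem:corner} and~\ref{lem:many} with $\ell=1$ give
\[
2r+3e\ge\frac{N^2}{40d^2}\ge\frac{\delta^2n^2}{1440}.
\]
If $r\le c\delta^2n^2$, then this forces $e\ge c\delta^2n^2$.

(ii) Let $r\le n^{2-\gamma}$. Put $t=\lfloor\gamma d/8\rfloor$ and
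$m=2(dq)^t$. Then $m\le2q^{2t}\le2n^{\gamma/4}<N$.

A word within Hamming distance $t$ of $x$ is obtained from $x$ by $t$
assignments of a value to a coordinate, so there are at most $(dq)^t=m/2$ such
words. Hence at least half of the $m$ vertices that follow $x$ in the cyclic
order are at distance at least $t+1$ from $x$. Averaging over $x$, we find a
shift $\ell\in[m]$ with $\Delta\ge(t+1)/2\ge\gamma d/16$. This shift has no
fixed points, so also $\Delta\ge1$, and
\[
\Delta/d\ge\max(\delta/3,\gamma/16)\ge(\delta+\gamma)/19.
\]
Lemmas~\ref{lem:corner} and~\ref{lem:many} now give
\[
2r\ell^2+3e\ge\frac{(\delta+\gamma)^2n^2}{19^2\cdot160}.
\]
Here $2r\ell^2\le8n^{2-\gamma/2}\le8n^2/(\ln n)^{50}$. Since
$\delta+\gamma\ge1/\ln n$, this is at most half of the right side for large
$n$. Thus $e\ge(\delta+\gamma)^2n^2/(6\cdot19^2\cdot160)\ge
c(\delta+\gamma)^2n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
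If $\delta+\gamma>1/5$, then the empty factorization satisfies the first claim.
Otherwise, let $k=\lfloor n^{1+\delta}\rfloor$, let $Z$ attain $\copt(D,k)$,
and set
\[
L=\lceil n^{2\gamma}\rceil\quad\text{and}\quad
d=\Bigl\lfloor\frac{1}{5(\delta+\gamma)}\Bigr\rfloor\ge
\frac{1}{10(\delta+\gamma)}.
\]
For large $n$ we have $M\le8n^{\delta+4\gamma}\le n^{5(\delta+\gamma)}$, so
$M^d\le n$. We also have $12d\le12\ln n\le n^\gamma$. By
Lemma~\ref{lem:merge}, the algorithm uses at most
$12dn^{2-2\gamma}\le n^{2-\gamma}$ ribbons, and
\[
\E\fro{D-S}\le\fro{D-Z}+\fro{D}/d^2\le
\copt(D,k)+100(\delta+\gamma)^2\fro{D}.
\]
Some outcome is at least as good as the expectation, which proves the first
claim.

For the second claim, take $\gamma=\delta$ and $Z=D$. In both cases above we
obtain $S\subseteq D$ with at most $n^{2-\delta}\le\delta^2n^2$ ribbons and at
most $400\delta^2n^2$ missing cells. Add one ribbon for each missing cell.
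\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
\emph{Upper bounds.} Let $D$ be symmetric with $\opt(D,k)=0$. The row intervals
of the tiles have at most $2k$ ends, so $D$ has at most $2k+1$ distinct rows.
Vertices with equal rows also have equal columns. Keep one vertex from each
class of equal rows, and pad with zero rows and columns to obtain a symmetric
matrix $D'$ of size $n=2k+1$. It is again a union of at most $k$ tiles.

Ribbons for $D'$ lift to equally many ribbons for $D$: replace each kept vertex
by its class and delete the padding. A cell of $D$ is then wrong exactly when
the corresponding cell of $D'$ is wrong.

Apply Lemma~\ref{lem:merge} to $D'$ with $Z=D'$ and
$L=\lfloor n^{1/(2d)}\rfloor$. Then $M=L^2$ and $M^d\le n$. We obtain at most
$24dn^{2-1/(2d)}$ ribbons that cover no 0 and miss each 1 with probability at
most $1/d^2$. The lifted ribbons have the same property for $D$. For
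$\varepsilon>0$, the choice
$d=\lceil1/\sqrt\varepsilon\,\rceil\le2/\sqrt\varepsilon$ gives the claimed
bound.

For $\varepsilon=0$, choose $d=\lfloor\ln n/(6\ln\ln n)\rfloor$, so that
$n^{1/(2d)}\ge(\ln n)^3\ge d^3$. There are then at most $24n^2/d^2$ ribbons,
and some outcome misses at most $n^2/d^2$ cells of $D'$. Adding these cells one
by one before lifting gives $\rho(k,0)\le25n^2/d^2=O(k^2/\kappa^2)$.

\emph{Lower bound for $\varepsilon>0$.} Fix a large $d$, and let
$t=\lfloor d\sqrt\varepsilon\rfloor+1$. Then $t<d$ and
$(t/d)^2>\varepsilon$. Given $k$, take the largest $q$ with $4dq^d\le k$. By
Lemmas~\ref{lem:tiles} and~\ref{lem:agree}, for large $k$,
\[
\rho(k,\varepsilon)>q^{2(d-t-1)}=k^{2-2(t+1)/d-o(1)}\ge
k^{2-2\sqrt\varepsilon-4/d-o(1)}.
\]
Since $d$ can be arbitrarily large, the bound follows.

\emph{Lower bound for $\varepsilon=0$.} Given a large $k$, take the largest $d$
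with $4d(4d^2)^d\le k$, and then the largest $q$ with $4dq^d\le k$. We have
$q\ge4d^2$ and $d=O(\kappa)$. The maximality of $d$ gives
$dq^d<(d+1)(4(d+1)^2)^{d+1}$, so $q=O(d^2)$. The maximality of $q$ gives
$k<4d(q+1)^d\le8dN$. By Lemmas~\ref{lem:tiles} and~\ref{lem:exact},
\[
\rho(k,0)\ge\frac{N^2}{4dq}=\Omega(k^2/d^5)=\Omega(k^2/\kappa^5).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:same}]
Choose $t$ such that $(t/(2t+3))^2>1/4-\varepsilon$. Let $d=2t+3$ and
$\alpha=1/(2d)$. By Lemma~\ref{lem:tiles}, $D_{q,d}$ is a union of at most
$k=4dq^d$ tiles. For large $q$ we have
$k^{1+\alpha}\le q^{d+1}=q^{2(d-t-1)}$, so the first claim follows from
Lemma~\ref{lem:agree}.

For the second claim, let $Z$ attain $\opt(D,k)$ with row order $\pi$ and
column order $\sigma$. Put each vertex into $A$ or $B$ by an independent fair
coin. List $A$ according to $\pi$, followed by $B$ according to $\sigma$.
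Replace each tile $I\times J$ by the ribbon between $I\cap A$ and $J\cap B$,
and let $S$ be the union of these ribbons.

The diagonal of $S$ is zero, as is that of $D$. For $x\ne y$, the entry
$S_{xy}$ equals $Z_{xy}$ if $x\in A$ and $y\in B$, equals $Z_{yx}$ if $y\in A$
and $x\in B$, and is $0$ otherwise. These cases have probabilities $1/4$,
$1/4$, and $1/2$. Summing over all cells gives
$\E\fro{D-S}\le\frac12\fro{D-Z}+\frac12\fro{D}$.
\end{proof}

\end{document}
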